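# Derivative-Free Sampling without Smoothness: Dimension-Free Mixing and Sharp Bias of the Adaptive-Variance Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engquist, Ren and Yang proposed a driftless diffusion with adaptive variance for sampling Gibbs distributions on the torus. Its rate of convergence involves only the oscillation of the potential. We ask whether the same is true of the Euler–Maruyama iteration that one actually runs, and we show that it is. For every bounded measurable potential and every step size, the iteration converges exponentially, with constants that involve neither the dimension nor any modulus of continuity. Its bias is bounded above by the second-order modulus of smoothness of the potential, and the sum of the biases at two comparable step sizes is bounded below by the same quantity. The order of the method therefore characterizes the Besov regularity of the potential. We also bound the distance to the Fokker–Planck solution uniformly in time. The main tool is a converse to Stein's maximal inequality for the heat semigroup.

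## 1 Introduction

Sampling algorithms built on diffusions are usually analyzed in two stages. Functional inequalities give a rate of convergence in continuous time, and smoothness of the coefficients then controls the effect of discretization. For multimodal targets, the first stage can be improved by enlarging the diffusion coefficient where the target density is small. This idea goes back to Roberts and Stramer [1], and has recently been developed through optimal diffusion coefficients [2], time changes [3] and gradient-free proposals [4].

Engquist, Ren and Yang [5] studied a class of such dynamics for the Gibbs distribution
$$
\pi_G(x)=Z_G^{-1}e^{-F(x)/\varepsilon},\qquad x\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d .
$$
We normalize the Lebesgue measure $dx$ to have mass one. The derivative-free member of their class is
$$
dX_t=\sqrt{2\varepsilon/\pi_G(X_t)}\,dW_t,\qquad \partial_t\rho=\varepsilon\Delta(\rho/\pi_G). \tag{1}
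$$
With time step $\eta$ and $h=\varepsilon\eta$, its Euler–Maruyama discretization is
$$
X_{n+1}=X_n+\sqrt{2\tau(X_n)}\,\xi_n,\qquad \tau=h/\pi_G, \tag{2}
$$
where the $\xi_n$ are independent standard normal vectors. We assume only that $F$ is bounded and Borel measurable, and we set
$$
a=\inf\tau,\qquad b=\sup\tau,\qquad K=b/a=e^{(\sup F-\inf F)/\varepsilon}.
$$
Note that $a\le h\le b$ and $K^{-1}\le\pi_G\le K$.

By Theorem 1 of [5], the dynamics (1) reduces the $\chi^2$ divergence by a factor $e^{-2a/K}$ during one time step. Neither the dimension nor any derivative of $F$ appears in this bound, and no derivative appears in (2). This suggests the question studied here. *Does the derivative-free algorithm itself need any smoothness in order to mix, and exactly how much does it need in order to be accurate?*

Existing results on the Euler scheme do not settle this question. Error bounds for invariant measures assume regular coefficients [6, 7], and the density estimates of [8] assume a Hölder continuous diffusion coefficient. For discontinuous diffusion coefficients, Yan [9] and Zhang [10] proved convergence without a rate, and Ngo and Taguchi [11] obtained a logarithmic strong rate in one dimension. The closest work is [10], whose discretized Krylov estimate requires no continuity but is an $L^p$ bound with $p>d$ and a constant depending on $d$.

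There are two obstacles. The chain (2) is in general not reversible and its invariant density $\pi_h$ is unknown, so Dirichlet forms cannot be compared as in [5]. Moreover, Gaussians with different variances are nearly singular in high dimension, so a pointwise comparison of transition kernels costs a factor $K^{d/2}$.

Throughout, $C$ denotes an absolute constant and $C_K$ a constant of the form $(2K)^C$. Both may change from line to line. In particular, they do not depend on $d$ or $h$.

Our first contribution is that mixing requires no smoothness. Ergodic averages of (2) equilibrate in $O(1+(1+\log d)/a)$ steps, however large $K$ is (Theorem 3). The density $\rho_n$ of $X_n$ converges to $\pi_h$ in $L^2$ at the rate $\lambda=\frac12\min(a,1/C_K)$ per step (Theorem 5). The latter result rests on the inequality
$$
\Big\|\sup_{0<s\le b}|u-e^{s\Delta}u|\Big\|_{L^2}\le C\,\frac ba\,\Big\|\inf_{a\le s\le b}|u-e^{s\Delta}u|\Big\|_{L^2}, \tag{3}
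$$
in which the infimum is taken separately at each point (Theorem 4).

Our second contribution is to determine the bias. Let
$$
\mathcal B(h)=\|\pi_h-\pi_G\|_{L^2},\qquad \Omega(h)=\varepsilon^{-1}\|F-e^{h\Delta}F\|_{L^2}.
$$
Theorem 7 states that $\mathcal B(h)\le C_K\Omega(h)$ and $\Omega(h)\le C_K(\mathcal B(h)+\mathcal B(\vartheta h))$, where $\vartheta\in(0,1)$ depends only on $K$. Together with Theorem 5, this gives a discrete counterpart of the $\chi^2$ estimate in [5]:
$$
\chi^2(\rho_n\|\pi_G)\le C_K\Big(e^{-2\lambda n}\chi^2(\rho_0\|\pi_G)+\Omega(h)^2\Big).
$$
Theorem 8 bounds the distance between $\rho_n$ and the solution of (1), uniformly in $n$. We know of no earlier convergence rates for the Euler scheme that cover general discontinuous scalar diffusion coefficients when $d\ge2$.

Section 2 represents (2) as a Brownian motion observed at state-dependent times. Section 3 proves the mixing results and (3), and Section 4 treats the discretization error. Section 5 discusses limitations. The appendix proves the maximal inequalities that we use.

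## 2 Adaptive Variance as Subsampled Brownian Motion

In Sections 2 and 3, $\tau$ may be any Borel function with values in $[a,b]$, and $K=b/a$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(dx)$. Put $A=-\Delta$ and $T_t=e^{-tA}$. By the *frequency* of a Fourier mode we mean its eigenvalue for $A$. The smallest nonzero frequency is $1$. Define
$$
\omega_t(u)=\|u-T_tu\|,\qquad \mathcal E_t(u)=\langle u,u-T_tu\rangle .
$$
Both quantities are nondecreasing in $t$, and they grow by a factor of at most $L$ when $t$ is multiplied by $L\ge1$. Also $\omega_t(u)^2\le\mathcal E_t(u)$ and $t\|AT_tu\|\le\omega_t(u)\le t\|Au\|$.

The transition operator of (2) is
$$
Pu(x)=(T_{\tau(x)}u)(x).
$$
Its kernel lies between two positive constants that depend on $a$ and $d$. Hence $P$ is compact on $L^2$, and Doeblin's theorem gives a unique invariant density $\pi_h$, which is bounded. With $\Pi u=\int u\,\pi_h\,dx$, we have $P^n\to\Pi$ geometrically in operator norm, both on $L^2$ and on bounded functions. In particular, the Poisson equation $u-Pu=\phi-\Pi\phi$ is solvable in both spaces. We use these facts only qualitatively.

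For real $u$, define
$$
M^+u=\sup_{0<s\le b}T_su,\qquad M^-u=\inf_{0<s\le b}T_su,\qquad \mathcal Du=M^+u-M^-u .
$$
For real or complex $u$, let $Vu=\sup_{0<s\le b}|T_su-u|$. Both $\|u-Pu\|$ and $\omega_b(u)$ are at most $\|Vu\|$.

**Lemma 1.** *Let $u\in L^2$, with $u$ real wherever $M^\pm$ or $\mathcal D$ appears.*

1. $\|\sup_{s>0}|T_su|\|\le2\|u\|$.
2. $\|Vu\|\le3\|u\|$ *and* $\|Vu\|\le C\omega_b(u)$. *For smooth $u$, both $\|Vu\|$ and $\|\mathcal Du\|$ are at most* $2b\|Au\|$.
3. $\int\mathcal Du\,dx\le\sqrt3\,\|u\|$, *and* $\|T_t\mathcal Du\|\le(\sqrt3+4\sqrt{b/t})\|u\|$ *for* $t>0$.
4. *If $u\ge0$, then* $\|T_{b/2}u\|^2\le4\langle u,M^-u\rangle$.

The proof is in the appendix. Part 1 is Stein's maximal inequality [12]. Part 3 comes from a martingale inequality of Dubins, Gilat and Meilijson [13]. Theorems 3 and 4 depend on the fact that $\sqrt3<2$.

Let $B$ be a Brownian motion on $\mathbb T^d$ with generator $\Delta$ and filtration $(\mathcal F_t)$. Set $S_0=0$ and $S_{n+1}=S_n+\tau(B_{S_n})$. Then $X_n=B_{S_n}$ is the chain (2). For $t\ge0$, let
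$$
N_t=\min\{n:S_n>t\},\qquad Q_tu(x)=\mathbb E_x\,u(X_{N_t}),\qquad G_tu(x)=\mathbb E_x\sum_{n<N_t}u(X_n).
$$
The key observation is that at time $t$, the time of the next sample is already known. Conditioning in the interior of a step is also used in [10], where it is followed by a pointwise Gaussian bound. We follow it by Lemma 1.

**Lemma 2.** *Let $t>0$ and $u\in L^2$. Then*
$$
u-Q_tu=G_t(u-Pu), \tag{4}
$$
$$
|Q_tu-T_tu|\le T_tVu,\qquad T_tM^-u\le Q_tu\le T_tM^+u\quad(u\text{ real}), \tag{5}
$$
$$
t/b\le G_t1\le1+t/a,\qquad \|G_tu\|\le(1+2t/a)\|u\|, \tag{6}
$$
$$
\|G_tu-u\,G_t1\|\le\frac ta\Big(\|Vu\|+\sqrt{2\mathcal E_t(u)}\Big). \tag{7}
$$
*Moreover, $\|\pi_h\|\le2K$.*

*Proof.* We have $t/b\le N_t\le1+t/a$, which gives the first part of (6). Stopping the martingale $u(X_n)+\sum_{k<n}(u-Pu)(X_k)$ at $N_t$ gives (4).

Since $S_{N_t-1}\le t$, the residual time $S_{N_t}-t\in(0,b]$ is $\mathcal F_t$-measurable. The Markov property at time $t$ yields
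$$
\mathbb E_x[u(X_{N_t})\mid\mathcal F_t]=(T_{S_{N_t}-t}u)(B_t), \tag{8}
$$
and (5) follows.

The weight $H_s=\mathbf 1_{\{S_{N_s}\le t\}}/(S_{N_s}-S_{N_s-1})$ is $\mathcal F_s$-measurable and lies in $[0,1/a]$. For every function $f$,
$$
\sum_{1\le n<N_t}f(X_n)=\int_0^tH_s\,f(X_{N_s})\,ds .
$$
Taking $f=|u|$ gives $|G_tu|\le|u|+a^{-1}\int_0^tQ_s|u|\,ds$. With (5) and Lemma 1(1), this completes (6). Taking $f=u-u(x)$ and using (8) gives
$$
|G_tu-u\,G_t1|(x)\le\frac1a\int_0^t\Big(T_sVu(x)+\mathbb E_x|u(B_s)-u(x)|\Big)ds .
$$
Since $\int\mathbb E_x|u(B_s)-u(x)|^2dx=2\mathcal E_s(u)$, we obtain (7).

Finally, let $u$ be a bounded solution of $u-Pu=\pi_h-\|\pi_h\|^2$. Integrating (4) and using (6) gives
$$
\frac tb\|\pi_h\|^2\le\Big(1+\frac{2t}a\Big)\|\pi_h\|+2\|u\|_\infty .
$$
Let $t\to\infty$. ∎

## 3 Convergence of the Discrete Dynamics

### 3.1 Convergence of ergodic averages

Our first bound involves only the smallest variance.

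**Theorem 3.** *Let $n_*=10\big(1+\frac{10+\log d}{2a}\big)$. For every starting point $x$, every Borel $\phi:\mathbb T^d\to[0,1]$ and every $n\ge1$, the average $\bar\phi_n=\frac1n\sum_{k<n}\phi(X_k)$ satisfies*
$$
|\mathbb E_x\bar\phi_n-\Pi\phi|\le\frac{n_*}n,\qquad \mathbb E_x(\bar\phi_n-\Pi\phi)^2\le\frac{2n_*}n .
$$

*Proof.* Let $t=5+\frac12\log d$. The heat kernel $p_t$ satisfies
$$
\|p_t(x,\cdot)-1\|^2=\Big(\sum_{k\in\mathbb Z}e^{-2k^2t}\Big)^d-1\le\exp(3e^{-10})-1\le0.012^2 .
$$
If $u$ is real and $|u|\le\frac12$, then (5) and Lemma 1(3) give, for all $x$ and $x'$,
$$
Q_tu(x)-Q_tu(x')\le\int\mathcal Du\,dx+0.012\le\frac{\sqrt3}2+0.012<0.9 .
$$
Thus $\operatorname{osc}Q_tu\le0.9\operatorname{osc}u$ for bounded real $u$, where $\operatorname{osc}=\sup-\inf$.

Let $u$ be a bounded solution of $u-Pu=r$, with $r=\phi-\Pi\phi$. The values of $r$ lie in an interval of length one that contains $0$, so $\operatorname{osc}G_tr\le1+t/a$. By (4), $\operatorname{osc}u\le10(1+t/a)=n_*$. Hence
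$$
\Big|\sum_{k<m}P^kr\Big|=|u-P^mu|\le n_*\qquad\text{for all }m .
$$
This is the first claim. For the second, use $(\sum_kr(X_k))^2\le2\sum_kr(X_k)\sum_{j\ge k}r(X_j)$ and condition the $k$-th term on $X_k$. ∎

### 3.2 A converse to the maximal inequality

We next localize the preceding argument in frequency.

**Theorem 4.** *For every $u\in L^2$,*
$$
\omega_b(u)\le\|Vu\|\le CK\|u-Pu\| .
$$

*Proof.* We may assume that $u$ is real. Let $L=1000$ and $t=L^2b$. Write $u=u_0+u_1$, where $u_0$ contains the frequencies up to $1/(Lb)$. Set
$$
\alpha=\|u_1\|,\qquad\beta=b\|Au_0\|,\qquad\varrho=\|u-Q_tu\| .
$$
By Lemma 1(2), $\|Vu\|\le3\alpha+2\beta$. By (4) and (6), $\varrho\le3L^2K\|u-Pu\|$. It therefore suffices to bound $\alpha$ and $\beta$ by $C\varrho$.

For $0\le s\le1/(Lb)$, concavity gives $1-e^{-st}\ge Lbs/2$. Together with (5), this yields
$$
\tfrac L2\,\beta\le\omega_t(u)\le\varrho+\|Vu\|\le\varrho+3\alpha+2\beta .
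$$
Hence $\beta\le(\alpha+\varrho)/100$.

Now let $m=\frac12(M^+u+M^-u)$. By (5), $|Q_tu-T_tm|\le\frac12T_t\mathcal Du$. Since $\mathcal Du\le\mathcal Du_0+\mathcal Du_1$, parts 2 and 3 of Lemma 1 give
$$
\|u-T_tm\|\le\varrho+\beta+\Big(\frac{\sqrt3}2+\frac2L\Big)\alpha .
$$
We project onto the frequencies above $1/(Lb)$. There $T_t$ has norm at most $e^{-L}$. The projection of $m$ has norm at most $4\alpha+2\beta$, because $|m-u|\le Vu$. Therefore
$$
\alpha\le\varrho+\beta+\Big(\frac{\sqrt3}2+\frac2L\Big)\alpha+e^{-L}(4\alpha+2\beta)\le0.9\,\alpha+2\varrho .
$$
Thus $\alpha\le20\varrho$ and $\beta\le\varrho$. ∎

Inequality (3) follows by letting $\tau(x)$ be a Borel approximate minimizer of $|u(x)-T_su(x)|$ over $s\in[a,b]$. The example $u=\cos x_1$ with $b\le1$ shows that the factor $b/a$ in (3) is optimal.

### 3.3 Exponential convergence

**Theorem 5.** *There is $\gamma=1/C_K$ such that, with $\lambda=\frac12\min(a,\gamma)$, the operator norms on $L^2$ satisfy*
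$$
\|P^n-\Pi\|\le C_Ke^{-\lambda n},\qquad \|(I-P)P^n\|\le\frac{C_Ke^{-\lambda n}}{n+1}\qquad(n\ge0).
$$
*In particular, $\|\rho_n-\pi_h\|\le C_Ke^{-\lambda n}\|\rho_0-\pi_h\|$ for every initial density $\rho_0\in L^2$.*

*Proof.* We bound the resolvent by locating the approximate eigenvalues of $P$. Throughout, $u$ is complex with $\|u\|=1$, and
$$
r=(z-P)u,\qquad\theta=|z-1| .
$$

**Step 1: approximate eigenvalues near $1$.** We claim that for a small absolute constant $\delta\in(0,\frac1{10})$,
$$
0<\theta\le\delta^3K^{-4}\ \text{ and }\ \|r\|\le\delta\theta/K\quad\Longrightarrow\quad1-\operatorname{Re}z\ge0.9\max(\theta,a). \tag{9}
$$
In this step, $C$ does not depend on $\delta$. Let $L=K/\delta$, $t=Lb$ and $\nu=G_t1$. Then $t/a=LK$ and $L\le\nu\le1+LK$.

Since $u-Pu=r-(z-1)u$, Theorem 4 gives $\|Vu\|\le CK\theta$. Hence
$$
\mathcal E_t(u)\le L\,\omega_b(u)\le CLK\theta\le C\delta^2K^{-2},
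$$
and (7) gives $\|G_tu-\nu u\|\le CL\delta$. Identity (4) can be rewritten as
$$
(I-T_t)u+(z-1)\nu u=(Q_tu-T_tu)+G_tr+(z-1)(\nu u-G_tu).
$$
By (5), (6) and the preceding bounds, each term on the right has norm at most $CL\delta\theta$.

Put $J=\int\nu|u|^2dx\ge L$ and $\kappa=\mathcal E_t(u)/J\ge0$. Pairing the identity with $u$ and with $1$ gives, respectively,
$$
|z-1+\kappa|\le C\delta\theta,\qquad\Big|\int\nu u\,dx\Big|\le CL\delta . \tag{10}
$$
The second bound implies
$$
\min_{c\in\mathbb C}\int\nu|u-c|^2dx=J-\frac{|\int\nu u\,dx|^2}{\int\nu\,dx}\ge(1-C\delta^2)J .
$$
The spectral gap of $A$ gives $\mathcal E_t(u)\ge(1-e^{-t})\|u-\int u\,dx\|^2$. Therefore
$$
\kappa\ge(1-C\delta^2)\frac{1-e^{-t}}{1+LK}\ge(1-C\delta)\frac{\min(t,\delta)}{LK}=(1-C\delta)\min(a,\delta^2K^{-2}).
$$
By (10), $|\kappa-\theta|\le C\delta\theta$. Since $\theta\le\delta^3K^{-4}$, the last minimum must equal $a$ when $\delta$ is small. Thus $\kappa\ge(1-C\delta)\max(\theta,a)$, and (10) proves (9).

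**Step 2: absence of periodicity.** We claim that for $0<\sigma\le1$,
$$
|z|\ge1\ \text{ and }\ \|r\|\le\sigma^2/K\quad\Longrightarrow\quad\theta\le CK^{1/2}\sigma^{1/32}. \tag{11}
$$
We first show that $w=|u|$ varies slowly. It satisfies
$$
w\le|Pu|+|r|\le Pw+|r| .
$$
Let $t=b/\sigma$, $\bar w=T_tM^+w$ and $g=G_t|r|$. By (4)–(6), $w\le\bar w+g$ and $\|g\|\le3\sigma$. By Lemma 1,
$$
\|\bar w\|\le\|M^+w\|\le2,\qquad\|V\bar w\|\le2b\|A\bar w\|\le4\sigma .
$$

Let $f=(\bar w-w)^+$. Then $0\le f\le\bar w$ and $w+f\le\bar w+g$. Applying $T_s$ and taking the supremum over $s\le b$ gives
$$
M^+w+M^-f\le\bar w+V\bar w+M^+g .
$$
Both terms on the left are nonnegative, so
$$
\|M^+w\|^2+\|M^-f\|^2\le(\|M^+w\|+10\sigma)^2 .
$$
Thus $\|M^-f\|\le C\sigma^{1/2}$, and Lemma 1(4) gives $\|T_{b/2}f\|\le C\sigma^{1/4}$. Consequently,
$$
\|f\|^2\le\langle f,\bar w\rangle\le\|T_{b/2}f\|\|\bar w\|+\|f\|\|V\bar w\|\le C\sigma^{1/4}.
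$$
Since $|w-\bar w|\le f+g$, we conclude that $\|Vw\|\le C\sigma^{1/8}$.

We now pass from $w$ to $u$. Let $f_1=T_{a/2}w-|T_{a/2}u|$, so that $f_1\ge0$ and $\|f_1\|\le1$. At every point $x$,
$$
M^-f_1(x)\le(T_{\tau(x)-a/2}f_1)(x)\le(Pw-|Pu|)(x)\le(Pw-w+|r|)(x).
$$
Hence $\|M^-f_1\|\le C\sigma^{1/8}$, and Lemma 1(4) gives $\|T_{b/2}f_1\|\le C\sigma^{1/16}$. Moreover,
$$
1-\|Vw\|-\|T_{a/2}u\|\le\langle f_1,w\rangle\le\|T_{b/2}f_1\|+\|Vw\| .
$$
It follows that $\mathcal E_a(u)=1-\|T_{a/2}u\|^2\le C\sigma^{1/16}$. Finally,
$$
\theta\le\|r\|+\|u-Pu\|\le\|r\|+C\omega_b(u)\le\|r\|+C\sqrt{K\mathcal E_a(u)},
$$
which proves (11).

**Step 3: the resolvent.** For $0<\gamma<1$, let $\mathcal R$ be the set of points $z=e^{-\ell+i\varphi}\neq1$ with
$$
|\varphi|\le\pi,\qquad-1\le\ell\le\lambda+\gamma|\varphi|/8 .
$$
We claim that $\|r\|\ge\gamma\theta$ for $z\in\mathcal R$, provided $\gamma=(2K)^{-C}$ with $C$ large. Suppose instead that $\|r\|<\gamma\theta$.

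If $\theta\le\delta^3K^{-4}$, then (9) gives
$$
|z|^2=1-2(1-\operatorname{Re}z)+\theta^2\le1-1.7\max(\theta,a),
$$
so $\ell\ge0.85\max(\theta,a)$. But $|\varphi|\le2\theta$, so $\ell\le a/2+\theta/4$. This is a contradiction.

If $\theta>\delta^3K^{-4}$, note that $\ell\le\gamma$ and $\theta\le4$. Choose $z'$ with $|z'|\ge1$ and $|z-z'|\le\gamma$. Then $\|(z'-P)u\|\le5\gamma$, and (11) gives
$$
\delta^3K^{-4}\le\gamma+CK^{1/2}(5K\gamma)^{1/64}.
$$
This fails for our choice of $\gamma$, so the claim holds. Since $P$ is compact, $\mathcal R$ contains no spectrum, and
$$
\|(z-P)^{-1}\|\le\frac1{\gamma|z-1|}\qquad(z\in\mathcal R).
$$

This is a resolvent condition of Ritt type, and we finish by the usual contour argument [14]. Let $n\ge1$, and let $\Gamma_s\subset\mathcal R$ be the closed curve $\ell=s+\gamma|\varphi|/8$, for $s\in\{-1/n,\lambda\}$. On this curve,
$$
|z-1|\ge|s|/C,\qquad\int_{\Gamma_s}|z|^n|dz|\le\frac{Ce^{-sn}}{\gamma n}.
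$$
The curve $\Gamma_{-1/n}$ encloses the whole spectrum. The curve $\Gamma_\lambda$ encloses all of it except the eigenvalue $1$, whose spectral projection is $\Pi$. Cauchy's formula gives
$$
\|P^n\|\le\frac C{\gamma^2},\qquad\|P^n-\Pi\|\le\frac{Ce^{-\lambda n}}{\gamma^2\lambda n},\qquad\|(I-P)P^n\|\le\frac{Ce^{-\lambda n}}{\gamma^2n}.
$$
For $\lambda n\le1$, we bound $\|P^n-\Pi\|$ using the first estimate and $\|\Pi\|\le2K$. The case $n=0$ follows from $\|\Pi\|\le2K$ and $\|P\|\le2$. ∎

### 3.4 Comparison with the continuous dynamics

1. For small steps, Theorem 5 gives the factor $e^{-a}$ per step for the squared $L^2$ distance. This exponent is optimal up to a factor of two, since a constant potential gives exactly $e^{-2a}$. For $K>2$ it is better than the factor $e^{-2a/K}$ proved for the diffusion in [5]. The comparison argument of [4] improves the latter to $e^{-2a}$.

2. Brownian motion on $\mathbb T^d$ needs time of order $1+\log d$ to mix from a point. For $a\le1$, Theorem 3 therefore says that no state-dependent enlargement of the variance can slow the averaged chain by more than an absolute factor, compared with the walk with $\tau\equiv a$.

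3. Maximal inequalities were used to study the mixing of reversible chains by Basu, Hermon and Peres [15]. Here only the underlying Brownian motion is reversible, and we also need bounds on the minimal function $M^-$.

## 4 Discretization Error

We return to $\tau=h/\pi_G$, with $a=\inf\tau$ and $b=\sup\tau$. The function
$$
y=1-\tau/b=1-e^{(F-\sup F)/\varepsilon}
$$
takes values in $[0,1-1/K]$ and does not depend on $h$.

### 4.1 An exact formula for the local error

Let $q_j(s)=e^{-s}\sum_{k>j}s^k/k!$ be the tails of the Poisson distribution. In particular, $q_0(bA)=I-T_b$. Expanding $e^{ys}$ gives
$$
\frac{1-e^{-(1-y)s}}{1-y}=\sum_{k\ge0}e^{-s}\frac{s^k}{k!}\,\frac{1-y^k}{1-y}=\sum_{j\ge0}y^jq_j(s).
$$
Since $\pi_G=h/(b(1-y))$, evaluation on Fourier modes shows that
$$
\pi_G\,(I-P)u=\frac hb\sum_{j\ge0}y^j\,q_j(bA)u ,
$$
and the series converges in operator norm.

For $j\ge1$, set $m_j=q_j/q_0$, with $m_j(0)=0$. We have $0\le m_j\le m_1\le q_0$, because $q_0^2-q_1=e^{-s}(e^{-s}-1+s)\ge0$. Taking adjoints gives
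$$
(I-P^*)(\pi_Gv)=\frac hb(I-T_b)(v+U_bv),\qquad U_bv=\sum_{j\ge1}m_j(bA)(y^jv). \tag{12}
$$
To estimate $U_b$, we need a dimension-free form of the usual composition estimate.

**Lemma 6.** *Let $f$ take values in a compact interval of length $l$, and let $\Phi$ be $C^2$ on that interval. Then*
$$
\omega_t(\Phi(f))\le\big(2\|\Phi'\|_\infty+\tfrac32\,l\,\|\Phi''\|_\infty\big)\,\omega_t(f).
$$
*For bounded real $f$ and $v$, we have $\omega_t(fv)\le C\big(\|f\|_\infty\omega_t(v)+\|v\|_\infty\omega_t(f)\big)$.*

*Proof.* Let $g=T_tf$, and let $c$ be the midpoint of the interval. The Hilbert–Schmidt norm of $\nabla^2g$ has the same $L^2$ norm as $\Delta g$. The Gagliardo–Nirenberg integration by parts therefore gives
$$
\int|\nabla g|^4dx=-\int(g-c)\,\nabla\cdot(|\nabla g|^2\nabla g)\,dx\le\tfrac32\,l\,\big\||\nabla g|^2\big\|\,\|\Delta g\| .
$$
Hence $\|\Delta\Phi(g)\|\le(\|\Phi'\|_\infty+\frac32l\|\Phi''\|_\infty)\|\Delta g\|$. The first claim follows from
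$$
\omega_t(\Phi(f))\le\|\Phi(f)-\Phi(g)\|+t\|\Delta\Phi(g)\|,\qquad t\|\Delta g\|\le\omega_t(f).
$$
For the second, normalize $\|f\|_\infty=\|v\|_\infty=1$ and use $4fv=(f+v)^2-(f-v)^2$. ∎

By Lemma 6, the moduli $\omega_t$ of $F/\varepsilon$, $y$ and $y/(1-y)$ are comparable up to factors $C_K$. In particular, $\omega_b(y)$ is comparable to $\Omega(h)$. The lemma also gives $\omega_t(y^j)\le2j^2(1-1/K)^{j-1}\omega_t(y)$. Summing over $j$ and using $m_j\le q_0$, we obtain
$$
\sum_{j\ge1}(j+1)\,\omega_t(y^j)\le C_K\omega_t(y),\qquad\|U_bv\|\le C_K\big(\|v\|_\infty\Omega(h)+\omega_b(v)\big). \tag{13}
$$

### 4.2 Bias of the invariant density

**Theorem 7.** *There is $\vartheta=1/C_K$ such that, for every $h>0$,*
$$
\mathcal B(h)\le C_K\,\Omega(h),\qquad\Omega(h)\le C_K\big(\mathcal B(h)+\mathcal B(\vartheta h)\big).
$$

The second estimate has the form of the strong converse inequalities of approximation theory [16].

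*Proof.* Let $\phi=\pi_G-\pi_h$. By (12) with $v=1$,
$$
\langle\phi,u-Pu\rangle=\frac hb\langle U_b1,u-T_bu\rangle\qquad\text{for all }u\in L^2 .
$$
First choose $u$ with $u-Pu=\phi-\Pi\phi$. The left side is then $\|\phi\|^2$, since $\phi$ has mean zero. Theorem 4 and $\|\Pi\|\le2K$ give $\omega_b(u)\le CK^2\|\phi\|$.

Next choose $u$ with $u-T_bu=U_b1$, which is possible because $U_b1$ has mean zero. Lemma 1(2) gives $\|u-Pu\|\le C\|U_b1\|$. The two choices show that
$$
\frac{\|U_b1\|}{CK}\le\mathcal B(h)\le CK^2\|U_b1\| . \tag{14}
$$
With (13), this proves the upper bound.

For the converse, let $L\ge1$ and $0<\vartheta\le1/L$. Let $E_L$ be the projection onto the frequencies up to $L/b$, and write $\omega=\omega_b(y)$. We use repeatedly that $s\le2Lq_0(s)$ for $0\le s\le L$.

The step $\vartheta h$ controls the low frequencies of $y$. For $0\le s\le L$,
$$
m_1(\vartheta s)\ge\frac{\vartheta s}{2e}\ge\frac{\vartheta q_0(s)}{2e},\qquad m_j(\vartheta s)\le\frac{(\vartheta s)^2}3\le\vartheta^2L^2q_0(s)\quad(j\ge2).
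$$
Isolating the term $j=1$ in $E_LU_{\vartheta b}1$ and using (13), we get
$$
\omega_b(E_Ly)\le C\vartheta^{-1}\|U_{\vartheta b}1\|+C_K\vartheta L^2\omega . \tag{15}
$$

The step $h$ controls the high frequencies. The function $g=y/(1-y)=\sum_{j\ge1}y^j$ satisfies
$$
g=(I-T_b)U_b1+\sum_{j\ge1}(1-q_j)(bA)\,(y^j) .
$$
For $s>\sqrt L$,
$$
1-q_j(s)=\sum_{k\le j}\frac{k+1}s\,e^{-s}\frac{s^{k+1}}{(k+1)!}\le\frac{j+1}s\le\frac{2(j+1)}{\sqrt L}\,q_0(s).
$$
Hence $\|g-E_{\sqrt L}\,g\|\le\|U_b1\|+C_KL^{-1/2}\omega$, by (13). For $s\le\sqrt L$ we have $q_0(s/L)\le2L^{-1/2}q_0(s)$. Therefore
$$
\omega_{b/L}(g)\le\|g-E_{\sqrt L}\,g\|+2L^{-1/2}\omega_b(g)\le\|U_b1\|+C_KL^{-1/2}\omega .
$$
Since the moduli of $y$ and $g$ are comparable,
$$
\|y-E_Ly\|\le2\,\omega_{b/L}(y)\le C_K\big(\|U_b1\|+L^{-1/2}\omega\big). \tag{16}
$$

Adding (15) and (16) gives
$$
\omega\le C_K\big(\|U_b1\|+\vartheta^{-1}\|U_{\vartheta b}1\|\big)+C_K\big(L^{-1/2}+\vartheta L^2\big)\omega ,
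$$
where $C_K$ does not depend on $L$ or $\vartheta$. Choose $L$, and then $1/\vartheta$, to be sufficiently large powers of $2K$, so that the last term is at most $\omega/2$. Applying (14) at the steps $h$ and $\vartheta h$ completes the proof. ∎

### 4.3 Error along the trajectory

For measurable $F$, we interpret the Fokker–Planck equation in (1) as follows. The operator $\mathcal A=\pi_G^{-1}A$, with domain $H^2$, is the self-adjoint operator on $L^2(\pi_G)$ associated with the Dirichlet form $\int|\nabla v|^2dx$. Its semigroup contracts both $L^2(\pi_G)$ and $L^\infty$. The solution is $\rho(t)=\pi_Ge^{-\varepsilon t\mathcal A}(\rho_0/\pi_G)$.

**Theorem 8.** *Let $\rho_0=\pi_Gf$ be a probability density with $f$ bounded. For every $h>0$,*
$$
\sup_{n\ge0}\|\rho_n-\rho(n\eta)\|\le C_K\log(2+1/h)\,\big(\|f\|_\infty\Omega(h)+\omega_h(f)\big).
$$

*Proof.* Both evolutions have $L^2$ operator norm at most $C_K$, the discrete one by Theorem 5. Replacing $f$ by $T_hf$ therefore costs at most $C_K\omega_h(f)$.

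Let $v(s)=e^{-s\mathcal A}T_hf$ and $v_n=v(nh)$, and let $\tilde v_n$ be the average of $v$ over $[nh,(n+1)h]$. Since $\mathcal A$ commutes with its semigroup,
$$
\|v(s)\|_\infty\le\|f\|_\infty,\qquad h\|Av(s)\|\le C_K\omega_h(f),\qquad\|\tilde v_n-v_n\|\le C_K\omega_h(f).
$$
We have $\pi_G(v_n-v_{n+1})=hA\tilde v_n$. By (12), the local error is
$$
P^*(\pi_Gv_n)-\pi_Gv_{n+1}=\frac hb(I-T_b)e_n,\qquad e_n=\psi(bA)\tilde v_n-v_n-U_bv_n,
$$
where $\psi(s)=s/q_0(s)$ and $\psi(0)=1$. Since $0\le\psi(s)-1\le s$, the preceding bounds and (13) give
$$
\|e_n\|\le C_K\big(\|f\|_\infty\Omega(h)+\omega_h(f)\big).
$$
The error after $n$ steps is $\frac hb\sum_{k<n}(P^*)^k(I-T_b)e_{n-1-k}$. By Theorems 4 and 5,
$$
\|(P^*)^k(I-T_b)\|=\|(I-T_b)P^k\|\le CK\|(I-P)P^k\|\le\frac{C_Ke^{-\lambda k}}{k+1}.
$$
The sum of these bounds over $k\ge0$ is at most $C_K\log(2+1/h)$. ∎

### 4.4 Orders of convergence

Since $\varepsilon^2\Omega(h)^2=\sum_k(1-e^{-h|k|^2})^2|\hat F(k)|^2$, Theorem 7 has the following consequences as $h\to0$.

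1. The scheme is consistent for every bounded measurable potential: $\chi^2(\pi_h\|\pi_G)\to0$.

2. For $0<s<2$, we have $\mathcal B(h)=O(h^{s/2})$ if and only if $F$ belongs to the Besov space $B^s_{2,\infty}$. The bias is $O(h)$ if and only if $F\in H^2$. It is $o(h)$ only if $F$ is almost everywhere constant.

3. For the step potential $F=\mathbf 1_{\{0<x_1<\pi\}}$, we have $\chi^2(\pi_h\|\pi_G)=O(h^{1/2})$, and this is not $o(h^{1/2})$.

4. If $F\in H^1$, then $\chi^2(\pi_h\|\pi_G)\le C_K\,h\,\varepsilon^{-2}\|\nabla F\|^2$. For potentials with a given oscillation and Lipschitz constant, the step size need not shrink with the dimension.

## 5 Concluding remarks

The derivative-free iteration keeps the main feature of the continuous dynamics in [5]: its convergence rate is controlled by the range of the potential alone. Smoothness enters only through the discretization error, and the bias has exactly the order given by a second-order modulus of smoothness. The proofs treat the iteration as a subsampled Brownian motion and use maximal inequalities in place of kernel comparisons.

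The results have three limitations. First, apart from Theorem 3, the constants are polynomial in $K$, hence exponential in $1/\varepsilon$ as in Theorem 1 of [5], and our exponents are large. They describe the scheme at fixed temperature and do not show that it outperforms rejection sampling. Second, the lower bound in Theorem 7 involves two step sizes. At a single step size we have the equivalence (14), but we do not know whether $\Omega(h)\le C_K\mathcal B(h)$. Third, we do not know whether the logarithm in Theorem 8 is necessary.

## Appendix A: Maximal and Minimal Inequalities

We use the following published result.

**Theorem** (Dubins, Gilat and Meilijson [13, Corollary 1]). *Let $Y$ be an $L^2$-bounded real martingale started at a constant. Then $\mathbb E[\sup Y-\inf Y]$ is at most $\sqrt3$ times the standard deviation of its last term.*

We transfer it to the heat semigroup by Rota's dilation [17].

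*Proof of Lemma 1.* Let $u$ be real, and let $B$ be the Brownian motion of Section 2 with $B_0$ uniformly distributed. Set $\mathcal G_s=\sigma(B_r:r\ge s)$ and $Y_s=(T_su)(B_s)$. Reversibility and the Markov property give
$$
Y_s=\mathbb E[u(B_0)\mid\mathcal G_s],\qquad\mathbb E[Y_s\mid B_0]=(T_{2s}u)(B_0). \tag{17}
$$
Since $T_su(x)$ is continuous in $s>0$, it suffices to treat finitely many times $0<s_1<\dots<s_m=b/2$ and pass to a monotone limit. The sequence $Y_{s_m},\dots,Y_{s_1},u(B_0)$ is a martingale.

*Part 1.* Doob's inequality gives $\|\max_i|Y_{s_i}|\|_{L^2}\le2\|u\|$. Apply (17) and let $b\to\infty$. For complex $u$, use $|T_su|\le T_s|u|$.

*Part 2.* The bound $\|Vu\|\le3\|u\|$ follows from part 1. For smooth $u$, both $Vu$ and $\mathcal Du$ are at most $\int_0^b|T_sAu|\,ds$, whose norm is at most $2b\|Au\|$. Splitting $u$ at the frequency $1/b$ and applying these two bounds gives $\|Vu\|\le C\omega_b(u)$.

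*Part 3.* Let $R=\max_iY_{s_i}-\min_iY_{s_i}$. By (17), $\mathcal Du(B_0)\le\mathbb E[R\mid B_0]$, and by Doob's inequality, $\|R\|_{L^2}\le4\|u\|$. The theorem above, applied conditionally on $\mathcal G_{b/2}$, gives
$$
\mathbb E[R\mid\mathcal G_{b/2}]\le\sqrt3\;\mathbb E[u(B_0)^2\mid\mathcal G_{b/2}]^{1/2}.
$$
The right side has $L^2$ norm $\sqrt3\|u\|$. This proves the first bound.

For the second, let $\chi\ge0$ with $\|\chi\|=1$, and let $g=T_t\chi$. Then
$$
\mathbb E\big(g(B_0)-g(B_{b/2})\big)^2=2\mathcal E_{b/2}(g)\le b\langle g,Ag\rangle\le b/t .
$$
Therefore
$$
\langle\chi,T_t\mathcal Du\rangle\le\mathbb E[g(B_0)R]\le\mathbb E[g(B_{b/2})R]+4\sqrt{b/t}\,\|u\|\le\big(\sqrt3+4\sqrt{b/t}\big)\|u\| .
$$

*Part 4.* Let $Y=Y_{b/2}$, and let $\Lambda$ be the event $\{\min_iY_{s_i}<Y/2\}$. Stopping the martingale when it first falls below $Y/2$ gives
$$
\mathbb E[u(B_0)Y;\Lambda]\le\tfrac12\mathbb EY^2 .
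$$
Outside $\Lambda$ we have $Y\le2\min_iY_{s_i}$. By (17),
$$
\mathbb E[u(B_0)Y;\Lambda^c]\le2\big\langle u,\min_iT_{2s_i}u\big\rangle .
$$
Since $\mathbb E[u(B_0)Y]=\mathbb EY^2=\|T_{b/2}u\|^2$, adding these two estimates proves the claim. ∎
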